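\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\tbH}{\widetilde{\mathbf{H}}}
\newcommand{\tH}{\widetilde H}
\newcommand{\Hmax}{H_{\max}}
\newcommand{\tHmax}{\widetilde H_{\max}}
\newcommand{\cE}{\mathcal E}
\newcommand{\tE}{\widetilde{\mathcal E}}
\newcommand{\tF}{\widetilde F}
\newcommand{\tV}{\widetilde V}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
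\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title[Overestimated Hurst indices and irregular sampling]{Overestimated Hurst indices and irregular sampling: a sharp threshold for the drift interval of multi-mixed fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Student interval for the drift of $Z(t)=\theta t+\alpha\sum_{r=1}^mB^{H_r}(t)$, observed at arbitrary deterministic times $0<t_1<\dots<t_N=Nh$. The interval is computed from fixed working indices in $(1/2,1)$, whose maximum $\tHmax$ exceeds every true index. For equidistant times, Al-Harby and Mliki showed that this kind of error drives the coverage to $1$. We prove that the coverage tends to $1$ uniformly over the sampling times if and only if the smallest true and working indices satisfy $0\le\tH_1-H_1<(1-\tH_1)/(2\tHmax-1)$. Strictly above this threshold, one additional observation can change the limit from $1$ to $0$. For Brownian noise and one working index, the critical value is $(1+\sqrt5)/4$. The proof rests on a Sobolev estimate for generalized least squares weights whose constant does not depend on the sampling times.
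\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $B^H$ denote fractional Brownian motion (fBm) with index $H\in(0,1)$, the centred Gaussian process with stationary increments and variance $t^{2H}$ at time $t$. Sums of independent fBms are known as mixed or multi-mixed fBms \cite{Cheridito,MalekiSottinen}. We consider such a sum with a linear trend,
\begin{equation}\label{eq:model}
Z(t)=\theta t+\alpha Y(t),\qquad Y(t)=\sum_{r=1}^mB^{H_r}(t),
\end{equation}
where $\theta\in\R$ and $\alpha>0$ are unknown. The process is observed at deterministic times $0<t_1<\dots<t_N=Nh$. The mean spacing $h$ is fixed, and the times are otherwise arbitrary.

If $\bH=(H_1,\dots,H_m)$ is known, generalized least squares (GLS) gives a Student interval for $\theta$ that is exact for any sampling times; see \cite{MishuraRalchenkoShklyar,NorrosValkeilaVirtamo} for drift estimation with known covariance. On an equidistant grid, the efficiency of weights computed from a wrong covariance has been studied since Adenstedt \cite{Adenstedt}; see the survey \cite{Ginovyan}. Al-Harby and Mliki \cite[Theorem~3.3]{AlHarbyMliki} determined what happens to the Student interval when $\bH$ is replaced by a working vector $\tbH$. For $t_k=kh$ and indices in $(1/2,1)$, the limiting coverage is $0$ if $\tHmax<\Hmax$ and $1$ if $\tHmax>\Hmax$, where the subscript marks the largest index. They also found numerically that the working estimator retains the optimal rate.

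These results suggest that an analyst who is unsure of the indices should choose them too large. We determine how far this rule extends beyond the equidistant grid. Irregular times arise from gaps in a record, and they are sometimes chosen on purpose \cite{VidacsVirtamo}.

The closest results on irregular designs concern interpolation and kriging with a kernel that is too smooth. The error bounds of Narcowich, Ward and Wendland \cite{NarcowichWardWendland} and of Tuo and Wang \cite{TuoWang} contain a power of the mesh ratio, and they give optimal rates for quasi-uniform designs. Such bounds do not decide our question, because close observations inflate both the error of the drift estimator and its estimated standard error. We need an estimate that is free of the mesh ratio. Stability estimates for Galerkin projections usually involve a condition on the mesh, as in \cite{CrouzeixThomee,HangelbroekEtAl}. A well-known exception is Shadrin's theorem \cite{Shadrin} on the $L^2$ projection onto splines. We know of no corresponding result for the nonlocal forms that occur here.

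Suppose that the working indices lie in $(1/2,1)$ and that $\tHmax>\Hmax$. Let $H_1$ and $\tH_1$ be the smallest true and working indices, and put
\begin{equation}\label{eq:d}
d=\tH_1-H_1,\qquad d_*=\frac{1-\tH_1}{2\tHmax-1}.
\end{equation}
We prove the following.
\begin{enumerate}
\item A sharp threshold (Theorem~\ref{thm:cover}). The smallest coverage over all sampling times tends to $1$ if and only if $0\le d<d_*$. It tends to $0$ if $d>d_*$, and it equals $0$ for every $N\ge2$ if $d<0$.
\item An explicit example (Proposition~\ref{prop:example}). When $d>d_*$, the failure occurs for an equidistant block followed by a long gap and two close observations. In this case we also find the critical power of $N$ for the smallest spacing.
\item The rate of the estimator (Theorem~\ref{thm:rate}). The working estimator has the oracle rate uniformly over the sampling times if $2\tH_1<1+H_1$ and $2\tHmax<1+\Hmax$. It does not if either inequality is strictly reversed.
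\item Stability on arbitrary designs (Theorem~\ref{thm:stab}). The Galerkin projection that defines the GLS weights is bounded in the Sobolev space $\dot H^s$ for $\tHmax-\frac12<s<\frac12$, uniformly in the number and position of the points. This gives the positive statements above.
\end{enumerate}

Section~\ref{sec:model} fixes the notation and Section~\ref{sec:stab} proves the stability estimate. The example is constructed in Section~\ref{sec:example}, and the statistical theorems follow in Section~\ref{sec:inference}. Section~\ref{sec:concl} lists what remains open.

\section{Model, spectral facts and working inference}\label{sec:model}

\subsection{The observations}
The following assumption is in force throughout.

\begin{assumption}\label{ass:H}
The true and working indices are fixed and satisfy
$$
0<H_1<\dots<H_m=\Hmax,\qquad \tfrac12<\tH_1<\dots<\tH_{\tilde m}=\tHmax<1,\qquad \Hmax<\tHmax .
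$$
\end{assumption}

Besides \eqref{eq:d} we use the exponents
$$
D=\tHmax-\Hmax>0,\qquad g=4\tH_1-2H_1-2=2d-2(1-\tH_1),\qquad G=4\tHmax-2\Hmax-2 .
$$
Let $N\ge2$ and $L=Nh$. A \emph{design} is a sequence $0=t_0<t_1<\dots<t_N=L$. Its smallest spacing is $\delta=\min_k(t_k-t_{k-1})\le h$. The letters $c$ and $K$ denote positive constants that may change from line to line. They never depend on $N$ or on the design, and the same holds for the constants implicit in $\asymp$.

Let $S$ be the space of functions that are constant on each interval $(t_{k-1},t_k)$ and vanish outside $[t_0,t_N]$. The linear statistics of the sample are
$$
Z(u)=\int u\,dZ=\theta\int u+\alpha Y(u),\qquad u\in S .
$$
We call $u$ a \emph{contrast} if $\int u=0$.

\subsection{Spectral facts}
Write $\hat u(\lambda)=\int e^{i\lambda t}u(t)\,dt$, and let $\|u\|_s^2=\int|\lambda|^{2s}|\hat u|^2d\lambda$ be the squared norm of $\dot H^s$. With $c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)$, the spectral representation of fBm gives
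$$
\cE(u,v):=\E[Y(u)Y(v)]=\int_\R F\,\hat u\,\overline{\hat v}\,d\lambda,\qquad F(\lambda)=\sum_{r=1}^mc_{H_r}|\lambda|^{1-2H_r}.
$$
We put $\cE(u)=\cE(u,u)$, and define $\tE$ and $\tF$ in the same way from $\tbH$. Then
\begin{equation}\label{eq:ratio}
F/\tF\asymp|\lambda|^{2D}\quad(|\lambda|\le1),\qquad F/\tF\asymp|\lambda|^{2d}\quad(|\lambda|\ge1).
\end{equation}
Parseval's identity gives the duality bound
\begin{equation}\label{eq:dual}
\Bigl|\int u\psi\Bigr|\le\|u\|_{1/2-H}\,\|\psi\|_{H-1/2}.
\end{equation}
We fix a smooth function $\chi$ that equals $1$ on $[0,1]$ and is supported in $[-1,2]$. Note that $\|\chi(\cdot/L)\|_s^2=L^{1-2s}\|\chi\|_s^2<\infty$ for $s>-1/2$.

The next lemma is an inverse estimate of a standard kind.

\begin{lemma}\label{lem:inverse}
If $u\in S$ has jumps $a_0,\dots,a_N$ at $t_0,\dots,t_N$, then
$$
c\,\delta^{2H_1}\sum_ka_k^2\le\cE(u)\le K\int_{|\lambda|\le8\pi/\delta}F|\hat u|^2\,d\lambda .
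$$
\end{lemma}

\begin{proof}
We have $|\lambda\hat u(\lambda)|=|\sum_ka_ke^{i\lambda t_k}|$. By the mean value theorem of Montgomery and Vaughan \cite{MontgomeryVaughan}, the integral of $|\sum_ka_ke^{i\lambda t_k}|^2$ over any interval of length $\Lambda$ lies between $(\Lambda-2\pi/\delta)\sum_ka_k^2$ and $(\Lambda+2\pi/\delta)\sum_ka_k^2$. Apply this with $\Lambda=4\pi/\delta$ to the intervals $[j\Lambda,(j+1)\Lambda]$, $j\ge1$. For each $H\in(0,1)$, the integrals of $\lambda^{1-2H}|\hat u|^2$ over $[\Lambda,2\Lambda]$ and over $[\Lambda,\infty)$ are then both of order $\delta^{2H}\sum_ka_k^2$. Both inequalities follow.
\end{proof}

\subsection{Working inference}
Let $w$ minimize $\tE$ over $\{u\in S:\int u=1\}$ and put $\tV=\tE(w)$. Then
\begin{equation}\label{eq:normal}
\tE(w,u)=\tV\int u,\qquad u\in S .
\end{equation}
The working GLS estimator is $\tilde\theta=Z(w)$. The oracle estimator $\hat\theta$ is defined from $\cE$ in the same way, and we write its variance as $\alpha^2V$.

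Let $u_1,\dots,u_{N-1}$ be an $\tE$-orthonormal basis of the contrasts. The sum $Q=\sum_iY(u_i)^2$ does not depend on the basis, and $\alpha^2Q=\sum_iZ(u_i)^2$ is the GLS residual sum of squares. Fix $\beta\in(0,1)$ and let $q_N$ be the $(1-\beta/2)$-quantile of the Student law with $N-1$ degrees of freedom. The working interval is
$$
I_\theta=\bigl[\tilde\theta\mp q_N\tilde\alpha\,\tV^{1/2}\bigr],\qquad\tilde\alpha^2=\frac{\alpha^2Q}{N-1}.
$$
For $t_k=kh$ it is the interval of \cite{AlHarbyMliki}. Following that paper, we put
$$
A_N=\frac{\cE(w)}{\tV},\qquad B_N=\frac{\E Q}{N-1}=\frac1{N-1}\sum_i\cE(u_i).
$$

\begin{lemma}\label{lem:AB}
For every design the following hold.
\begin{enumerate}
\item[(a)] $V\asymp N^{2\Hmax-2}$ and $\tV\asymp N^{2\tHmax-2}$. Hence $\Var\tilde\theta/\Var\hat\theta\asymp N^{2D}A_N$ and $A_N\ge cN^{-2D}$.
\item[(b)] $\Prob(\theta\in I_\theta)\le K(B_N/A_N)^{1/3}$ and $\Prob(\theta\notin I_\theta)\le K(A_N/B_N)^{1/3}$.
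\end{enumerate}
\end{lemma}

\begin{proof}
(a) The choice $u=L^{-1}\one_{[0,L]}$ gives the upper bounds for $V$ and $\tV$. The lower bounds follow from \eqref{eq:dual} with $\psi=\chi(\cdot/L)$ and $H=\Hmax$ or $\tHmax$. Finally, $\Var\tilde\theta/\Var\hat\theta=A_N\tV/V$, and this ratio is at least $1$.

(b) We have $\theta\in I_\theta$ exactly when $\widetilde T^2\le q_N^2$, where
$$
\widetilde T^2=\frac{(N-1)Y(w)^2}{\tV Q}=\frac{A_N}{B_N}\cdot\frac{W_1}{W_2},\qquad W_1=\frac{Y(w)^2}{\cE(w)},\quad W_2=\frac Q{\E Q}.
$$
Each $W_j$ is a nonnegative quadratic form in centred Gaussian variables and has mean $1$. Diagonalizing it gives $\E e^{-W_j/(2x)}\le(1+1/x)^{-1/2}$, so $\Prob(W_j\le x)\le\sqrt{ex}$ for $x>0$. Together with Markov's inequality this yields
$$
\Prob(W_1/W_2\le x^3)\le\Prob(W_1\le x^2)+\Prob(W_2\ge1/x)\le3x .
$$
The same bound holds for $W_2/W_1$. Since $q_N\asymp1$, the claim follows.
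\end{proof}

\section{Stability on arbitrary designs}\label{sec:stab}

Lemma~\ref{lem:inverse} and \eqref{eq:ratio} give $A_N\le K\delta^{-2d}$ when $d\ge0$. To do better we must use that the right side of \eqref{eq:normal} is a smooth functional of $u$. We first treat one working index $\frac12+\sigma$, with $0<\sigma<\frac12$.

\subsection{One interval}
Let $\sigma<s<\frac12$ and write $\nu=2s=1-\kappa$. For a bounded interval or half-line $I$, define
$$
\omega_I(x)=\nu\int_{I^c}\frac{dy}{|x-y|^{1+\nu}}\quad(x\in I),\qquad
\omega_I(y)=\nu\int_I\frac{dx}{|x-y|^{1+\nu}}\quad(y\notin I),
$$
and
$$
|f|_I^2=\int_If^2\omega_I,\qquad|f|_{I^c}^2=\int_{I^c}f^2\omega_I,\qquad
[f]_I^2=\int_I\int_\R\frac{(f(x)-f(y))^2}{|x-y|^{1+\nu}}\,dy\,dx .
$$
Let $f_I$ be the mean of $f$ over $I$ if $I$ is bounded, and let $f_I=0$ otherwise. The main point of the following lemma is that $\gamma<1$.

\begin{lemma}\label{lem:cell}
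Let $0<\sigma<\frac12$. For every $s<\frac12$ sufficiently close to $\frac12$ there are $\gamma<1$ and $K$, depending only on $\sigma$ and $s$, with the following property. Let $v$ be bounded, compactly supported and constant on $I$. Let $p=|\cdot|^{2\sigma-1}*v$ and $\varphi=p-p_I$. Then
$$
|\varphi|_I\le\gamma\,|\varphi|_{I^c},\qquad[p]_I\le K|\varphi|_{I^c}.
$$
\end{lemma}

\begin{proof}
By scaling and reflection we may take $I=(-1,1)$ or $I=(-\infty,0)$. We write $\omega=\omega_I$ and begin with the bounded interval. Put $k_\sigma=\sin(\pi\sigma)/\pi$ and
$$
\tau(x)=(1-x^2)^\sigma,\qquad P(x,y)=\frac{k_\sigma\,\tau(x)}{(y^2-1)^\sigma\,|x-y|},\qquad|x|<1<|y| .
$$
The symmetric $2\sigma$-stable process has a potential kernel proportional to $|x-y|^{2\sigma-1}$. Started at $x\in I$, it leaves $I$ at a point with probability density $P(x,\cdot)$ \cite{BlumenthalGetoorRay}, and its mean exit time is proportional to $\tau(x)$ \cite{Getoor}. We use the same letter for a kernel and its integral operator. The strong Markov property shows that $\varphi-P\varphi$ is a multiple of $\tau$ on $I$. Define
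$$
U(x,y)=P(x,y)-\tau(x)P(0,y)=\frac xy\,P(x,y).
$$
Then $\varphi-U\varphi$ is also a multiple of $\tau$. Since $\int_I\varphi=0$, we obtain
\begin{equation}\label{eq:R}
\varphi=R\varphi\ \text{ on }I,\qquad\text{where}\quad R\psi=U\psi-\tau\,\frac{\int_IU\psi}{\int_I\tau}.
\end{equation}
Let $U^+$ be the operator with kernel $|U(x,y)|$.

\emph{Step 1: the operator $U^+$ is a contraction.} We have $\int|U(x,y)|\,dy\le|x|$. The Cauchy--Schwarz inequality therefore gives
$$
|U^+\psi|_I^2\le\int_{I^c}\psi(y)^2\,\Omega(y)\,dy,\qquad\Omega(y)=\int_I|x|\,\omega(x)\,|U(x,y)|\,dx .
$$
We show that $\Omega\le\gamma^2\omega$. Put $\eta=(1+\sigma)^{-\nu/\kappa}$, which is $o(\kappa)$ as $\kappa\to0$. Separating the cases $z^{-\kappa}\le1+\sigma$ and $z^{-\kappa}>1+\sigma$, we see that
\begin{equation}\label{eq:power}
z^\nu\le(1+\sigma)z+\eta,\qquad z\ge0 .
\end{equation}
For $|x|=1-2z<1$ we have $\omega(x)=2^\nu(1-x^2)^{-\nu}[(1-z)^\nu+z^\nu]$. By \eqref{eq:power} the bracket is at most $1+2z+\eta$, so
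$$
|x|\,\omega(x)\le(1+\eta)\,2^\nu(1-x^2)^{-\nu}.
$$
Let $\sigma'=\sigma+\kappa$, so that $\sigma-\nu=\sigma'-1$. Adding the contributions of $x$ and $-x$ and substituting $z=(1-x^2)/(y^2-x^2)$, we get
$$
\int_{-1}^1\frac{|x|(1-x^2)^{\sigma'-1}}{|y|\,|y-x|}\,dx
=\int_0^1\frac{2x(1-x^2)^{\sigma'-1}}{y^2-x^2}\,dx
=(y^2-1)^{\sigma'-1}\int_0^{1/y^2}\frac{z^{\sigma'-1}}{(1-z)^{\sigma'}}\,dz .
$$
After rescaling to $[0,1]$, the last integral is at most $|y|^{-2\sigma'}\int_0^1z^{\sigma'-1}(1-z)^{-\sigma'}dz=|y|^{-2\sigma'}/k_{\sigma'}$. Hence
$$
\Omega(y)\le(1+\eta)\,\frac{k_\sigma}{k_{\sigma'}}\,2^\nu(y^2-1)^{-\nu}|y|^{-2\sigma'}.
$$
For $|y|=1+2z>1$ we have $\omega(y)=2^\nu(y^2-1)^{-\nu}[(1+z)^\nu-z^\nu]$. With $\zeta=z/(1+z)$,
$$
|y|^{2\sigma'}\bigl[(1+z)^\nu-z^\nu\bigr]\ge(1+2z)^{2\sigma}(1+z)(1-\zeta^\nu).
$$
If $z\ge\frac12$, we use $1-\zeta^\nu\ge\nu(1-\zeta)$. The right side is then at least $4^\sigma\nu$, which exceeds $1$ for small $\kappa$. If $z\le\frac12$, we use $\log(1+2z)\ge z$ and apply \eqref{eq:power} to $\zeta$. The right side is then at least
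$$
(1+2\sigma z)\bigl(1-\sigma z-\tfrac32\eta\bigr)\ge1-3\eta .
$$
Thus $\Omega\le\gamma^2\omega$ with
$$
\gamma^2=\frac{1+\eta}{1-3\eta}\cdot\frac{\sin\pi\sigma}{\sin\pi(\sigma+\kappa)}=1-\pi\kappa\cot(\pi\sigma)+o(\kappa).
$$
Because $\sigma<\frac12$, we have $\gamma<1$ for small $\kappa$. We have proved that
\begin{equation}\label{eq:Uplus}
|U^+\psi|_I\le\gamma|\psi|_{I^c}.
\end{equation}

\emph{Step 2: the operator $R$ obeys the same bound.} The operator $R$ preserves parity, and even and odd functions are orthogonal for both weighted norms. If $\psi$ is odd, then $R\psi=U\psi$ and \eqref{eq:Uplus} applies. If $\psi$ is even, then
$$
U\psi=\tau\int_1^\infty\ell_y\,\psi(y)\,dy,\qquad\ell_y(x)=\frac{2k_\sigma x^2}{y(y^2-1)^\sigma(y^2-x^2)} .
$$
Each $\ell_y$ is nonnegative and increasing in $|x|$. Let $\E_1$ and $\E_2$ be the expectations under the densities on $I$ proportional to $\tau$ and to $\tau^2\omega$. Their ratio is proportional to
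$$
\tau\omega=(1-x^2)^{\sigma-s}\Bigl[\Bigl(\frac{1+x}{1-x}\Bigr)^s+\Bigl(\frac{1-x}{1+x}\Bigr)^s\Bigr],
$$
which also increases in $|x|$. Increasing functions of one variable are nonnegatively correlated. Hence $0\le\E_1\ell_y\le\E_2\ell_y$ and $\Cov_2(\ell_y,\ell_{y'})\ge0$. It follows that
$$
\E_2\bigl[(\ell_y-\E_1\ell_y)(\ell_{y'}-\E_1\ell_{y'})\bigr]
=\Cov_2(\ell_y,\ell_{y'})+(\E_2\ell_y-\E_1\ell_y)(\E_2\ell_{y'}-\E_1\ell_{y'})
$$
lies between $0$ and $\E_2[\ell_y\ell_{y'}]$. Now $R\psi=\tau\int_1^\infty(\ell_y-\E_1\ell_y)\psi(y)\,dy$. Expanding the squared norm as a double integral in $(y,y')$, we obtain
$$
|R\psi|_I\le\bigl|U|\psi|\bigr|_I\le\gamma|\psi|_{I^c}.
$$
By \eqref{eq:R}, this proves the first inequality of the lemma for $I=(-1,1)$.

\emph{Step 3: the half-line.} For $I=(-\infty,0)$ we have $v=0$ on $I$, $\varphi=p$ and $\omega=|\cdot|^{-\nu}$. Apply the exit formula on $(-n,0)$ and let $n\to\infty$. Since $p$ is bounded and vanishes at infinity, $p=Pp$ on $I$, now with the probability kernel
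$$
P(x,y)=k_\sigma\frac{(|x|/y)^\sigma}{|x|+y},\qquad x<0<y .
$$
Here $\int_I\omega(x)P(x,y)\,dx=(k_\sigma/k_{\sigma'})\,\omega(y)$. Jensen's inequality gives $|P\psi|_I\le\gamma|\psi|_{I^c}$, which is the first inequality in this case.

\emph{Step 4: the seminorm.} Let $r(x)$ be the distance from $x$ to $I^c$. In the integral $[p]_I^2=[\varphi]_I^2$, consider first the pairs with $y\notin I$ or with $|x-y|\ge\frac12\max\{r(x),r(y)\}$. For these we bound the numerator by $2\varphi(x)^2+2\varphi(y)^2$. For the remaining pairs we bound it by $|x-y|\,|\int_x^y\varphi'^2|$, and note that $|x-y|\le r(z)$ for all $z$ between $x$ and $y$. Fubini's theorem gives
$$
[p]_I^2\le K\bigl(|\varphi|_{I^c}^2+|\varphi|_I^2+|r\varphi'|_I^2\bigr).
$$
Only the last term remains to be estimated. On the half-line, $r|\partial_xP|\le KP$ and Step~3 applies.

On $(-1,1)$, write $\varphi=U\varphi+b\tau$ with a constant $b$. Steps~1 and~2 give $|b\tau|_I\le2|\varphi|_{I^c}$. Differentiating the kernel gives
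$$
r|\varphi'|\le K(\Psi+|b|\tau),\qquad\Psi(x)=\int_{I^c}P(x,y)\frac{|\varphi(y)|}{|y|}\,dy .
$$
We have $|x|\Psi(x)=(U^+|\varphi|)(x)$. Moreover $\Psi(x)\le K\Psi(x')$ whenever $|x|,|x'|\le\frac34$, because $P$ has this property. Hence $|\Psi|_I\le K|\varphi|_{I^c}$ by \eqref{eq:Uplus}, and the proof is complete.
\end{proof}

We also need a converse bound for general functions.

\begin{lemma}\label{lem:hardy}
Let $f\in C_c^\infty(\R)$ and $0<s<\frac12$. Then $|f-f_I|_I+|f-f_I|_{I^c}$ is at most $K[f]_I$ if $I$ is bounded, and at most $K\|f\|_s$ if $I$ is a half-line.
\end{lemma}

\begin{proof}
For a half-line this is Hardy's inequality $\int f^2|x|^{-2s}dx\le K\|f\|_s^2$ \cite[Theorem~2.57]{BahouriCheminDanchin}. Let $I=(-1,1)$ and $\psi=f-f_I$. For $s<\frac12$, multiplication by $(1-|x|)^{-s}$ maps $H^s(I)$ boundedly into $L^2(I)$ \cite[Ch.~1, Theorem~11.2]{LionsMagenes}. Since $\psi$ has mean zero on $I$, this gives $|\psi|_I\le K[f]_I$.

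For $0<z<2$, average the inequality
$$
\psi(1+z)^2\le2\psi(1-t)^2+2\bigl(f(1+z)-f(1-t)\bigr)^2
$$
over $z/2<t<z$, and integrate against $z^{-2s}dz$. This bounds $\int_1^3\psi^2\omega_I$ by $K(|\psi|_I^2+[f]_I^2)$. The interval $(-3,-1)$ is treated in the same way. For $|y|\ge3$ we use $\psi(y)^2\le\frac12\int_I(f(y)-f(x))^2dx$, together with $\omega_I(y)\asymp|x-y|^{-1-2s}$ for $x\in I$.
\end{proof}

\subsection{The whole design}
We now add up the local estimates, and then pass from one working index to several.

\begin{theorem}\label{thm:stab}
Let the working indices lie in $(1/2,1)$ and let $\tHmax-\frac12<s<\frac12$. There is a constant $K$, depending only on $\tbH$ and $s$, such that the following holds for all points $t_0<\dots<t_N$. If $f\in\dot H^s$, and $v\in S$ satisfies $\tE(v,u)=\int fu$ for all $u\in S$, then
$$
\int_\R|\lambda|^{2s}\,\tF^2\,|\hat v|^2\,d\lambda\le K\|f\|_s^2 .
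$$
\end{theorem}

\begin{proof}
\emph{Step 1: one working index.} Let this index be $\frac12+\sigma$, and define $p$ by $\hat p=2\pi\tF\hat v$. Then $p$ is a constant multiple of $|\cdot|^{2\sigma-1}*v$, and $\int pu=\int fu$ for $u\in S$. We must show that $\|p\|_s\le K\|f\|_s$. By density we may take $f\in C_c^\infty$. Suppose first that $s$ is as in Lemma~\ref{lem:cell}.

Let $I$ run over the $N$ bounded intervals and the two half-lines into which the points cut $\R$. Then $p_I=f_I$ for every $I$. By the definition of the weights, $\sum_{I\ne J}\omega_I=\omega_J$ on each of these intervals $J$. Hence
$$
M_0^2:=\sum_I|p-f|_I^2=\sum_I|p-f|_{I^c}^2 .
$$
This sum is finite, because $p$ is bounded and is $O(|t|^{2\sigma-1})$ at infinity. Put $M_1^2=\sum_I|p-p_I|_{I^c}^2$. The sum $\sum_I[f]_I^2$ is the squared Gagliardo seminorm of $f$, a constant multiple of $\|f\|_s^2$. Since $p-p_I=(p-f)+(f-f_I)$, Lemmas~\ref{lem:cell} and~\ref{lem:hardy} give
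$$
M_1\le M_0+K\|f\|_s,\qquad M_0\le\gamma M_1+K\|f\|_s .
$$
As $\gamma<1$, we get $M_1\le K\|f\|_s$. The second inequality of Lemma~\ref{lem:cell} now yields
$$
\|p\|_s^2\le K\sum_I[p]_I^2\le KM_1^2\le K\|f\|_s^2 .
$$
For $s=\sigma$ the map $f\mapsto p$ is an orthogonal projection. A linear map that is bounded on two weighted $L^2$ spaces is bounded for every geometric mean of the two weights, with at most the larger norm \cite{SteinWeiss}. Applied to $\hat f\mapsto\hat p$, this gives the estimate for all $s\in[\sigma,\frac12)$.

\emph{Step 2: low frequencies.} Let $\tilde m\ge2$ and $\sigma_0=\tHmax-\frac12$. Write $\|\psi\|^2=\int|\lambda|^{2s}|\psi|^2d\lambda$. For a positive even weight $\Phi$, call $v\in S$ the \emph{$\Phi$-solution for $\psi$} if
$$
\int(\Phi\hat v-\psi)\,\overline{\hat u}\,d\lambda=0,\qquad u\in S .
$$
We allow complex values here. Call $\Phi$ \emph{stable} if $\|\Phi\hat v\|\le K\|\psi\|$ for all $\psi$ and all sets of points. By Step~1, every positive multiple of $|\lambda|^{-2\sigma}$ with $0<\sigma\le\sigma_0$ is stable. We must show that $\tF$ is stable. For all weights used below, $\|\Phi\hat v\|$ is finite for every $v\in S$, because $|\hat v(\lambda)|=O((1+|\lambda|)^{-1})$.

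Let $\Phi_*=c_{\tHmax}|\lambda|^{-2\sigma_0}$, with stability constant $K_*$. Choose $\lambda_0>0$ such that $|\tF-\Phi_*|\le\Phi_*/(2K_*)$ for $|\lambda|\le\lambda_0$. Let $\Phi_0$ equal $\tF$ on this set and $\Phi_*$ elsewhere. The $\Phi_0$-solution $v$ for $\psi$ is the $\Phi_*$-solution for $\psi+(\Phi_*-\Phi_0)\hat v$. Hence $\|\Phi_*\hat v\|\le K_*\|\psi\|+\frac12\|\Phi_*\hat v\|$, and $\Phi_0$ is stable.

\emph{Step 3: high frequencies.} Choose $\sigma_0>\sigma_1>\dots>\sigma_n=\tH_1-\frac12$ with steps at most $s-\sigma_0$. For $0<j<n$, let $\Phi_j$ equal $\tF$ on $\{|\lambda|\le\lambda_0\}$ and $|\lambda|^{-2\sigma_j}$ elsewhere. Let $\Phi_n=\tF$. We assume that $\Phi'=\Phi_{j-1}$ is stable and prove that $\Phi=\Phi_j$ is stable.

Let $v'$ and $v$ be the corresponding solutions for $\psi$. Testing both equations with $v-v'$ and using the Cauchy--Schwarz inequality, we get
$$
\int\Phi\,|\hat v-\hat v'|^2\le\int_{|\lambda|>\lambda_0}\frac{(\Phi-\Phi')^2}\Phi\,|\hat v'|^2\le K\|\Phi'\hat v'\|^2\le K\|\psi\|^2 .
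$$
The second inequality holds because $-2\sigma_j\le2s-4\sigma_{j-1}$. On a bounded set $\{|\lambda|\le\Lambda\}$, the functions $|\lambda|^{2s}\Phi$ and $\Phi/\Phi'$ are bounded. Therefore
\begin{equation}\label{eq:low}
\|\one_{\{|\lambda|\le\Lambda\}}\Phi\hat v\|\le K_\Lambda\|\psi\| .
\end{equation}
Let $\Phi_\infty$ be the multiple of $|\lambda|^{-2\sigma_j}$ with $\Phi/\Phi_\infty\to1$ at infinity, and let $K_\infty$ be its stability constant. Fix $\Lambda$ such that $|\Phi-\Phi_\infty|\le\Phi_\infty/(2K_\infty)$ for $|\lambda|>\Lambda$. For $|\lambda|\le\Lambda$ we have $\Phi_\infty\le K\Phi$. Since $v$ is the $\Phi_\infty$-solution for $\psi+(\Phi_\infty-\Phi)\hat v$, the bound \eqref{eq:low} gives
$$
\|\Phi_\infty\hat v\|\le K\|\psi\|+\tfrac12\|\Phi_\infty\hat v\| .
$$
This controls $\Phi\hat v$ for $|\lambda|>\Lambda$, and \eqref{eq:low} controls the rest. By induction, $\tF$ is stable.
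\end{proof}

\section{An unfavourable design}\label{sec:example}

For $0<a\le\frac16$ and $0<\eps\le ah$, consider the design
\begin{equation}\label{eq:design}
t_k=\frac{k\,aL}{N-2}\quad(0\le k\le N-2),\qquad t_{N-1}=L-\eps,\qquad t_N=L .
\end{equation}
Its smallest spacing is $\eps$. Deleting $t_{N-1}$ gives the \emph{reduced design}, whose spacings are at least $ah$. Let $S_0$, $w_0$ and $Q_0$ be the analogues of $S$, $w$ and $Q$ for the reduced design.

For an interval $J\subset[0,L]$ with $|J|\le h$, put $u_J=\one_J-(|J|/L)\one_{[0,L]}$. The triangle inequality gives
\begin{equation}\label{eq:uJ}
\tE(u_J)\le K|J|^{2\tH_1},\qquad\cE(u_J)\ge\bigl(|J|^{H_1}-|J|L^{H_1-1}\bigr)^2\ge c|J|^{2H_1}.
\end{equation}
The next lemma shows that, in the working model, the reduced estimator is correlated with the new contrast. The long gap is needed for this.

\begin{lemma}\label{lem:corr}
There is $a\in(0,\frac16]$, depending only on $\tbH$, such that for all large $N$, all $0<\eps\le ah$ and $J=[L-\eps,L]$,
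$$
|\tE(w_0,u_J)|\ge c\,\eps\,N^{2\tHmax-2}.
$$
\end{lemma}

\begin{proof}
We rescale time to $[0,1]$. Put $\Sigma=\sum_rL^{2\tH_r}$ and $\pi_r=L^{2\tH_r}/\Sigma$, and let
$$
\cE^\circ(u,v)=\iint u(x)v(y)\,k(x-y)\,dx\,dy,\qquad k(x)=\sum_r\pi_r\tH_r(2\tH_r-1)|x|^{2\tH_r-2}.
$$
Put $w^\circ(x)=Lw_0(Lx)$, $\eps'=\eps/L$ and $u^\circ=\one_{[1-\eps',1]}/\eps'-\one_{[0,1]}$. By self-similarity,
$$
\tE(w_0,u_J)=\eps\,\Sigma L^{-2}\,\cE^\circ(w^\circ,u^\circ).
$$
It suffices to bound $\cE^\circ(w^\circ,u^\circ)$ away from zero. In this proof the constants $K$ do not depend on $a$.

Write $w^\circ=(1-\int v)\one_{[0,1]}+v$ with $v$ supported in $[0,a]$, and put $\mu=a^{1-\tHmax}$. For $L\ge1$ we have $\pi_{\tilde m}\ge1/\tilde m$. Applying \eqref{eq:dual} to $\psi\chi(\cdot/a)$ with $H=\tHmax$, we get
\begin{equation}\label{eq:test}
\Bigl|\int v\psi\Bigr|\le K\mu\,\cE^\circ(v)^{1/2}\sup_{[-a,2a]}\bigl(|\psi|+a|\psi'|\bigr),\qquad\psi\in C^1[-a,2a].
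\end{equation}
By minimality, $\cE^\circ(w^\circ)\le\cE^\circ(\one_{[0,1]})=1$, so $\cE^\circ(v)^{1/2}\le2+|\int v|$. Taking $\psi=1$ in \eqref{eq:test}, we find for small $a$ that $\cE^\circ(v)^{1/2}\le3$ and $|\int v|\le K\mu$.

Taking $\psi=k(y-\cdot)$ gives $|(k*v)(y)|\le K\mu\,k(y)$ for $y\ge3a$. Here $\int_0^1k\le1$, and $k\le2$ on $[\frac12,1]$. Also $|\cE^\circ(v,\one_{[0,3a]})|\le3\sqrt{3a}\le K\mu$. Together these bounds give $|\cE^\circ(v,u^\circ)|\le K\mu$. Finally,
$$
\cE^\circ(\one_{[0,1]},u^\circ)=\sum_r\pi_r\frac{1+(\eps')^{2\tH_r}-(1-\eps')^{2\tH_r}}{2\eps'}-1\le\tHmax-1+\tfrac12(\eps')^{2\tH_1-1},
$$
and $\eps'\le1/N$. Hence $\cE^\circ(w^\circ,u^\circ)\le-(1-\tHmax)/2$ if $a$ is small and $N$ is large.
\end{proof}

From now on $a$ is fixed as in Lemma~\ref{lem:corr}.

\begin{proposition}\label{prop:example}
For the design \eqref{eq:design}, with $N$ large and $0<\eps\le ah$, there are a contrast $u_*$ and a number $b$ such that $w=w_0-bu_*$, $Q=Q_0+Y(u_*)^2$, and the following hold.
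\begin{enumerate}
\item[(a)] $b^2/\tV\ge cN^{2\tHmax-2}\eps^{2-2\tH_1}$, and $\cE(u_*-u)\ge c\,\eps^{-2d}$ for all $u\in S_0$.
\item[(b)] $A_N\ge cN^{2\tHmax-2}\eps^{-g}$.
\item[(c)] If $d\ge0$, then $\E Q_0\le KN$ and $\cE(u_*)\le K\eps^{-2d}$. Hence $B_N\le K(1+\eps^{-2d}/N)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $J=[L-\eps,L]$. Subtract from $u_J$ its $\tE$-orthogonal projection onto the contrasts of $S_0$, and call the result $z$. Put $u_*=z/\tE(z)^{1/2}$ and $b=\tE(w_0,u_*)$. Then $u_*$ completes an orthonormal basis of the reduced contrasts to one of all contrasts. The function $w_0-bu_*$ has integral $1$ and is orthogonal to all contrasts. This gives the two identities.

(a) By \eqref{eq:uJ}, $\tE(z)\le K\eps^{2\tH_1}$. Also $\tE(w_0,z)=\tE(w_0,u_J)$, so Lemma~\ref{lem:corr} gives $|b|\ge c\,\eps^{1-\tH_1}N^{2\tHmax-2}$. The first bound now follows from Lemma~\ref{lem:AB}(a). Functions in $S_0$ do not jump at $L-\eps$. Hence $u_*-u$ jumps there by $\tE(z)^{-1/2}\ge c\,\eps^{-\tH_1}$, and Lemma~\ref{lem:inverse} gives the second bound.

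(b) This follows from (a), since $\cE(w)=b^2\cE(u_*-w_0/b)$.

(c) By Lemma~\ref{lem:inverse} and \eqref{eq:ratio}, we have $\cE\le K\tE$ on $S_0$ and $\cE\le K\eps^{-2d}\tE$ on $S$.
\end{proof}

\section{Inference with overestimated indices}\label{sec:inference}

\subsection{Bounds for all designs}
The following bounds match those of Proposition~\ref{prop:example} when $g\ge0$, apart from the unavoidable term $N^{-2D}$ and an arbitrarily small loss in the exponents.

\begin{proposition}\label{prop:bounds}
Let $0<\kappa<2-2\tHmax$. For all large $N$ and every design the following hold, with $K$ depending on $\kappa$.
\begin{enumerate}
\item[(a)] $A_N\le K\bigl(N^{-2D}+N^{2\tHmax-2+\kappa}\,\delta^{-(g+\kappa)_+}\bigr)$, where $x_+=\max\{x,0\}$.
\item[(b)] If $d\ge0$, then $B_N\ge c\,(1+\delta^{-2d}/N)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By \eqref{eq:normal}, Theorem~\ref{thm:stab} applies to $w$ with $f=\tV\chi(\cdot/L)$ and $2s=1-\kappa$. It gives
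\begin{equation}\label{eq:wreg}
\int|\lambda|^{1-\kappa}\tF^2|\hat w|^2\,d\lambda\le K\tV^2N^\kappa .
\end{equation}
By Lemma~\ref{lem:inverse} it suffices to integrate $F|\hat w|^2$ over $|\lambda|\le8\pi/\delta$. The range $|\lambda|\le1/N$ contributes at most $KN^{-2D}\tV$, by \eqref{eq:ratio}. The quotient $F/(|\lambda|^{1-\kappa}\tF^2)$ is of order $|\lambda|^{G+\kappa}$ for $|\lambda|\le1$ and of order $|\lambda|^{g+\kappa}$ for $|\lambda|\ge1$. By \eqref{eq:wreg}, the remaining range therefore contributes at most
$$
K\tV^2N^\kappa\bigl(N^{-G-\kappa}+\delta^{-(g+\kappa)_+}\bigr).
$$
Divide by $\tV$, and use Lemma~\ref{lem:AB}(a) and the identity $2\tHmax-2-G=-2D$.

(b) Put $\sigma_0=\tHmax-\frac12$. By \eqref{eq:dual}, the functional $u\mapsto\hat u(\lambda)$ on $(S,\tE)$ has norm at most $K\|e^{i\lambda\cdot}\chi(\cdot/L)\|_{\sigma_0}$. Bessel's inequality then gives
$$
\sum_i|\hat u_i(\lambda)|^2\le KN\bigl(|\lambda|+1/N\bigr)^{2\sigma_0}.
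$$
The measure $\tF\sum_i|\hat u_i|^2d\lambda$ has total mass $N-1$. By the last bound, its mass on $\{|\lambda|\le\lambda_1\}$ is at most $K(1+N\lambda_1)$ for $\lambda_1\le1$. Fix $\lambda_1$ so small that this is below $(N-1)/2$ for large $N$. Since $d\ge0$, we have $F\ge c\tF$ for $|\lambda|>\lambda_1$. Hence $B_N\ge c$.

Now let $J$ be a shortest interval of the design. We may take $u_1$ proportional to $u_J$. Then \eqref{eq:uJ} gives $(N-1)B_N\ge\cE(u_J)/\tE(u_J)\ge c\,\delta^{-2d}$.
\end{proof}

\subsection{The interval}
Let $\mathcal C_N$ be the infimum of $\Prob(\theta\in I_\theta)$ over all designs. For $\rho\ge0$, let $\mathcal C_N(\rho)$ be the infimum over the designs with $\delta\ge hN^{-\rho}$. Neither depends on $\theta$ or $\alpha$. The value $\rho=0$ corresponds to the equidistant grid.

\begin{theorem}\label{thm:cover}
Let Assumption~\ref{ass:H} hold, let $\beta\in(0,1)$, and let $d$ and $d_*$ be given by \eqref{eq:d}.
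\begin{enumerate}
\item[(a)] If $0\le d<d_*$, then $\mathcal C_N\to1$.
\item[(b)] If $d>d_*$, then $\mathcal C_N\to0$. More precisely, $\mathcal C_N(\rho)\to1$ for $\rho<\rho_*$ and $\mathcal C_N(\rho)\to0$ for $\rho>\rho_*$, where
$$
\rho_*=\frac{1-\tHmax}{2\tH_1-H_1-1}.
$$
\item[(c)] If $d=d_*$, then $\limsup_N\mathcal C_N<1$.
\item[(d)] If $d<0$, then $\mathcal C_N=0$ for every $N\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:AB}(b) it suffices to show that $A_N/B_N\to0$ uniformly. If $g<0$, this follows from Proposition~\ref{prop:bounds} with a small $\kappa$. If $g\ge0$, then $d>0$, and $\vartheta=(g+\kappa)/(2d)$ is less than $1$ for small $\kappa$. Proposition~\ref{prop:bounds}(b) gives $B_N\ge c$ and
$$
\delta^{-(g+\kappa)}\le K(NB_N)^\vartheta\le KN^\vartheta B_N .
$$
Hence
$$
A_N/B_N\le K\bigl(N^{-2D}+N^{2\tHmax-2+\kappa+\vartheta}\bigr).
$$
As $\kappa\to0$, the last exponent tends to $2\tHmax-1-(1-\tH_1)/d$. This is negative because $d<d_*$.

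(b) Here $d>1-\tH_1$, so $g>0$ and $\rho_*=(2-2\tHmax)/g$. If $\rho<\rho_*$, Proposition~\ref{prop:bounds} with a small $\kappa$ gives $A_N\to0$ and $B_N\ge c$, uniformly over the designs with $\delta\ge hN^{-\rho}$. Thus $\mathcal C_N(\rho)\to1$.

The condition $d>d_*$ implies $\rho_*<1/(2d)$. Since $\mathcal C_N(\rho)$ is nonincreasing in $\rho$, it remains to treat $\rho_*<\rho\le1/(2d)$. Take the design \eqref{eq:design} with $\eps=hN^{-\rho}$. Proposition~\ref{prop:example} gives $B_N\le K$ and $A_N\ge cN^{g(\rho-\rho_*)}$. By Lemma~\ref{lem:AB}(b), the coverage tends to $0$.

(c) Take \eqref{eq:design} with $\eps=MN^{-1/(2d)}$, where $M\ge1$ is fixed, and put $X=Y(u_*)$. Consider the event
$$
\mathcal F=\{X^2\ge Q_0,\ bX\,Y(w_0)\le0\}.
$$
On $\mathcal F$ we have $|Y(w)|\ge|bX|$ and $Q\le2X^2$. Since $d=d_*$, Proposition~\ref{prop:example}(a) then gives
$$
\widetilde T^2\ge\frac{(N-1)b^2}{2\tV}\ge cM^{2-2\tH_1},
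$$
with $c$ independent of $M$. Fix $M$ so large that this exceeds $\sup_Nq_N^2$. Then $\theta\notin I_\theta$ on $\mathcal F$.

Given the reduced sample, $X$ is Gaussian with some mean $X_0$ and with variance $\inf_{u\in S_0}\cE(u_*-u)\ge cM^{-2d}N$. By Proposition~\ref{prop:example}(c), $\E X_0^2+\E Q_0\le KN$. Thus, with probability at least $\frac12$, the sum $|X_0|+Q_0^{1/2}$ is at most a fixed multiple of the conditional standard deviation. In that case the conditional probability of $\mathcal F$ is bounded below by a positive constant. Hence $\liminf_N\Prob(\mathcal F)>0$.

(d) Fix $N$, take $t_k=k\eps$ for $k<N$, and let $\eps\to0$. Every contrast has the form
$$
u=v(\cdot/\eps)-\frac\eps L\Bigl(\int v\Bigr)\one_{[0,L]},
$$
where $v$ is a step function on $[0,N-1]$ with jumps at the integers. These functions form a fixed finite-dimensional space. For $\int v^2=1$ and small $\eps$, self-similarity gives
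$$
\cE(u)^{1/2}\le K_N\eps^{H_1},\qquad\tE(u)^{1/2}\ge c_N\eps^{\tH_1}-K_N\eps ,
$$
with constants depending on $N$. Hence $B_N\le K_N\eps^{-2d}\to0$. Since $A_N\ge cN^{-2D}$, Lemma~\ref{lem:AB}(b) shows that the coverage tends to $0$ with $\eps$.
\end{proof}

\begin{remark}\label{rem:one}
(i) For one working index $\tH>\max\{\Hmax,\frac12\}$, the condition of Theorem~\ref{thm:cover}(a) is $(2\tH-1)(\tH-H_1)<1-\tH$, that is,
$$
\tH<\tfrac12\Bigl(H_1+\sqrt{1+(1-H_1)^2}\Bigr).
$$
The right side equals $(1+\sqrt5)/4\approx0.809$ for $H_1=\frac12$, and about $0.872$ for $H_1=0.7$. The admissible range can be empty. For $\bH=(0.55,0.7,0.9)$ the bound is about $0.823$, so $\mathcal C_N\to0$ for every single working index above $\Hmax$.

(ii) The constants in Proposition~\ref{prop:bounds} are uniform for $h$ in compact subsets of $(0,\infty)$. The proposition therefore applies to the reduced design of Section~\ref{sec:example}, and shows that its coverage tends to $1$ when $d\ge0$. So, for $d>d_*$, the single observation at $L-hN^{-1/(2d)}$ changes the limit from $1$ to $0$.

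(iii) The example explains the threshold. The new observation adds a term of order $\eps^{-2d}$ to $Q$. The scale estimator divides this term by $N-1$, so its order is unchanged as long as $\eps\ge N^{-1/(2d)}$. The same observation contributes at least a multiple of $N^{2\tHmax-2}\eps^{-g}$ to $A_N$. At $\eps=N^{-1/(2d)}$, this quantity diverges exactly when $d>d_*$.
\end{remark}

\subsection{The estimator}
Let $\mathcal R_N$ be the supremum of $\Var\tilde\theta/\Var\hat\theta$ over all designs.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass:H} hold and let $N$ be large.
\begin{enumerate}
\item[(a)] If $2\tH_1<1+H_1$ and $2\tHmax<1+\Hmax$, then $\mathcal R_N\le K$, and $A_N\asymp N^{2(\Hmax-\tHmax)}$ uniformly over all designs.
\item[(b)] If $2\tH_1>1+H_1$, then $\mathcal R_N=\infty$.
\item[(c)] If $2\tHmax>1+\Hmax$, then $\mathcal R_N\ge cN^{4\tHmax-2\Hmax-2}\to\infty$.
\end{enumerate}
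\end{theorem}

\begin{proof}
In case (a), $g$ and $G$ are negative. Proposition~\ref{prop:bounds}(a) with a small $\kappa$ gives $A_N\le KN^{-2D}(1+N^{G+\kappa})\le KN^{-2D}$. Both claims now follow from Lemma~\ref{lem:AB}(a).

For the design \eqref{eq:design}, Proposition~\ref{prop:example}(b) and Lemma~\ref{lem:AB}(a) give $\Var\tilde\theta/\Var\hat\theta\ge cN^G\eps^{-g}$. Letting $\eps\to0$ proves (b), and taking $\eps=ah$ proves (c).
\end{proof}

\begin{remark}\label{rem:rate}
(i) The order $A_N\asymp N^{2(\Hmax-\tHmax)}$ was observed numerically for equidistant times in \cite[Remark~3.4 and Table~1]{AlHarbyMliki}. The four cases of overestimation in that table satisfy the conditions of Theorem~\ref{thm:rate}(a). In these cases the observed order is now proved, and it holds for every design.

(ii) The two thresholds differ, since $d_*>1-\tH_1$. For $1-\tH_1<d<d_*$, the variance of $\tilde\theta$ is unbounded over the designs, but the coverage still tends to $1$ uniformly. In this range the estimated standard error grows faster than the actual one.
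\end{remark}

\section{Concluding remarks}\label{sec:concl}

On an equidistant grid, overestimating the largest Hurst index makes the drift interval asymptotically conservative. For arbitrary sampling times the smallest index matters too. Under Assumption~\ref{ass:H}, the coverage tends to $1$ uniformly exactly when the smallest index is not underestimated and is overestimated by less than $d_*$. Beyond $d_*$, uniform coverage is restored by keeping the observations at least $hN^{-\rho}$ apart for some $\rho<\rho_*$.

Two boundary cases are not fully resolved. We have not found the limit of $\mathcal C_N$ at $d=d_*$, and Theorem~\ref{thm:rate} omits the case $\max\{g,G\}=0$. Both are tied to the endpoint $\kappa=0$ of \eqref{eq:wreg}. Our results also assume a fixed working vector. Whether the plug-in interval of \cite{AlHarbyMliki}, with estimated indices, is valid on irregular designs is a separate question.

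\end{document}
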